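# The Detection Boundary for Parametric Specifications in a Nonparametric Stochastic Volatility Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lagged stochastic volatility model in which the log-volatility follows a stable nonlinear autoregression with Gaussian innovations. The mean return, the leverage and the volatility of volatility are unknown, within compact ranges. From $T$ returns, a Hölder autoregression function can be estimated only at a logarithmic rate. We show that testing its form is much easier. Let the null hypothesis be the linear model, or any family of functions which are analytic with uniformly bounded derivative in the strip $|\operatorname{Im}z|\le\pi/4$, and let it contain an interior point of the parameter class. Up to powers of $\log T$, the minimax separation rate on compact intervals against $s$-Hölder alternatives is
$$\exp\{-s(k_T-\gamma k_T^{1/3})\},\qquad k_T=\sqrt{\log T/(2s)},$$
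where $-2^{1/3}\gamma$ is the first zero of the Airy function. One Kolmogorov-Smirnov test, applied to pairs of consecutive returns, attains this rate for every $s$. If the volatility of volatility is known, the rate in $L^2$ becomes $T^{-1/4}$, again up to powers of $\log T$.

## 1 Introduction

Option prices and portfolio weights are computed from a model for the volatility, and in practice this model is parametric. A standard choice in discrete time is the lagged autoregressive random variance (LARV) model, cf. Taylor (1994). It describes the return $R_t$ and the unobserved log-volatility $\xi_t$ by
$$R_t=\mu+e^{\xi_{t-1}}W_t,\qquad \xi_t=m(\xi_{t-1})+\eta_t, \tag{1.1}$$
with i.i.d. bivariate normal $(W_t,\eta_t)$ and an affine function $m$.

Franke, Härdle and Kreiss (1998) left $m$ unspecified, with the aim of finding out which parametric form suits a given series. They adapted the deconvolution estimator of Fan and Truong (1993) and obtained the rate $(\log T)^{-2}$ for twice differentiable $m$. Under finite smoothness the rates remain logarithmic in later work, see Comte (2004) and Comte, Lacour and Rozenholc (2010). The reason is that $\log|W_t|$ has an exponentially decaying characteristic function.

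In this paper we address the question of model choice directly. How far must an $s$-Hölder function $m$ be from a parametric family before the returns reveal the difference?

One would expect a logarithmic answer. In the i.i.d. convolution model with supersmooth noise, Butucea (2007) proved that the minimax rate of testing over Sobolev classes is logarithmic. Specification tests for regression with errors in variables were developed by Hall and Ma (2007) and Otsu and Taylor (2021), among others. Some of these tests detect small departures in a fixed direction, but this does not give power uniformly over a smoothness class.

For (1.1) the answer is not logarithmic. Let $-z_1=-2.3381\ldots$ be the first zero of the Airy function, and put $\gamma=2^{-1/3}z_1=1.8557\ldots$ and
$$D_s(\Lambda)=\sqrt{s\Lambda}-\gamma\,s^{5/6}\Lambda^{1/6}. \tag{1.2}$$
Consider the LARV model or another null family which is analytic in the strip $|\operatorname{Im}z|\le\pi/4$. Under the assumptions (A1)–(A3) below, we prove that the detection boundary is
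$$\delta_T=\exp\{-D_s(\tfrac12\log T)\},$$
with upper and lower bounds which differ only by a power of $\log T$. This is smaller than every power of $1/\log T$ and larger than every power of $1/T$. The optimal test needs no deconvolution, no bandwidth and no knowledge of $s$. We are not aware of an earlier separation rate for this problem which is uniform over a Hölder class and faster than logarithmic.

The mechanism is as follows. An oscillation of $m$ with amplitude $\delta$, if it is too fast to be resolved, acts on the data like an additional innovation. Its variance can be absorbed by the unknown variance of $\eta_t$. To stay hidden, it must also have normal moments up to the order $k$ at which $\delta^k\approx T^{-1/2}$. This forces it to reach the largest zero of a Hermite polynomial, but only during a fraction of about $e^{-k}$ of the time. An $s$-Hölder function cannot make such an excursion on a set much shorter than $\delta^{1/s}$. Solving $\delta^k=T^{-1/2}$ and $e^{-k}=\delta^{1/s}$ gives the first term of (1.2). The exact position of the zero gives the second.

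Some ingredients have predecessors. Lower bounds by moment matching go back at least to Lepski, Nemirovski and Spokoiny (1999). Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020) hide part of a variance in a rough regression function by matching normal moments. Wu and Yang (2020) use Gauss-Hermite quadrature for Gaussian mixtures. What is new here is the two-sided relation between smoothness and the number of normal moments that can be matched, and its transfer to the hidden chain with leverage.

## 2 The model and the testing problem

We write $\eta_t=aW_t+\tau Z_t$, where all $W_t,Z_t$ are independent standard normal variables. The volatility of volatility is $\sigma_\eta=(a^2+\tau^2)^{1/2}$, and the leverage correlation is $\rho=a/\sigma_\eta$. Fix $0<\kappa<1$ and $B>1$. Let $\Theta$ be the set of all $\theta=(m,\mu,a,\tau)$ with measurable $m$ and
$$|m(x)|\le\kappa|x|+B,\qquad |\mu|\le B,\qquad |a|\le B,\qquad 1/B\le\tau\le B. \tag{A1}$$
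The first inequality is a uniform version of the usual drift condition.

For $s>0$ put $\ell=\lceil s\rceil-1$ and
$$[m]_s=\sup_{0<|x-y|\le1}\frac{|m^{(\ell)}(x)-m^{(\ell)}(y)|}{|x-y|^{s-\ell}},\qquad \Theta(s,L)=\{\theta\in\Theta:[m]_s\le L\}.$$

The null hypothesis is a nonempty set $\Theta_0\subset\Theta$. We assume that, for some $b>0$,

**(A2)** for every $\theta_0=(m_0,\mu_0,a_0,\tau_0)\in\Theta_0$, the function $m_0$ is holomorphic in a neighbourhood of the strip $|\operatorname{Im}z|\le b$, and $|m_0'|\le B$ on this strip.

We put $\beta=\min\{1,4b/\pi\}$. For the lower bounds we also need some room around one null parameter:

**(A3)** some $\theta_0\in\Theta_0$ satisfies $\sup_x(|m_0(x)|-\kappa|x|)<B$, $[m_0]_s<L$ and $\tau_0>1/B$.

**Remark.** For compact parameter ranges and suitable $\kappa$ and $B$, (A2) holds with $\beta=1$ for the LARV model. It also holds with $\beta=1$ for the exponential autoregression $m_0(x)=\alpha+x(\phi_1+\phi_2e^{-\vartheta x^2})$ with $\vartheta>0$, and for the smooth transition model $m_0(x)=\alpha+x\{\phi_1+\phi_2/(1+e^{-\vartheta x})\}$ with $0<\vartheta<4$. The set $\Theta_0$ need not be finite-dimensional.

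Fix $A>0$ and $1\le q\le\infty$. We measure the departure from the null by
$$d_q(\theta)=\inf_{\theta_0\in\Theta_0}\|m-m_0\|_{L^q[-A,A]}.$$
The data $R_1,\dots,R_T$ come from the stationary solution of (1.1). The risk of a test $\psi$ at separation $\delta$ is
$$\mathcal R_T(\psi,\delta)=\sup_{\theta_0\in\Theta_0}E_{\theta_0}\psi+\sup_{\theta\in\Theta(s,L),\ d_q(\theta)\ge\delta}E_\theta(1-\psi).$$

Throughout, $c$ and $C$ are positive constants which depend only on $\kappa,B,b,s,L,A$ and may change from line to line. We write $N$ for a standard normal variable, $V$ for a uniform variable on $[0,1]$, and $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density.

**Lemma 2.1:** *For $\theta\in\Theta$ the chain $(\xi_t)$ has a unique stationary density $p_\xi$. There is a $\varrho<1$ such that, uniformly over $\Theta$, the law of $\xi_t$ given $\xi_0=x$ is within total variation distance $C\varrho^t(1+|x|)$ of the stationary law. Moreover, $Ee^{c\xi_0^2}\le C$ in the stationary state, and $p_\xi\ge c$ on $[-A-2,A+2]$.*

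**Proof:** We have $E(|\xi_1|\mid\xi_0=x)\le\kappa|x|+C$. The transition density $\varphi_{\sigma_\eta}(y-m(x))$ is bounded below on compact sets, uniformly in $\theta$. Harris' theorem gives the first two assertions, with constants depending only on these bounds, cf. Hairer and Mattingly (2011). The remaining ones follow from $|\xi_0|\le\sum_{j\ge0}\kappa^j(B+|\eta_{-j}|)$ and $p_\xi(y)=E\varphi_{\sigma_\eta}(y-m(\xi_0))$. ∎

## 3 A Kolmogorov-Smirnov test and the detection boundary

Let $F_\theta$ be the distribution function of $(R_1,R_2)$. Let $\hat F_T$ be the empirical distribution function of the pairs $(R_t,R_{t+1})$, $1\le t<T$. We use the test
$$\psi_T=1\Big\{\inf_{\theta_0\in\Theta_0}\|\hat F_T-F_{\theta_0}\|_\infty>c_T\Big\},\qquad c_T=T^{-1/2}(\log T)^2. \tag{3.1}$$
It does not depend on $s,L,A$ or $q$.

**Lemma 3.1:** $\ \sup_{\theta\in\Theta}P_\theta(\|\hat F_T-F_\theta\|_\infty>c_T)\to0$.

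**Proof:** Split the pairs according to the residue of $t$ modulo $J=\lceil(\log T)^2\rceil$. By Lemma 2.1, each subsample is within total variation distance $CT\varrho^{J}$ of an i.i.d. sample of size $M\sim T/J$. For such a sample, the Vapnik-Chervonenkis inequality bounds the probability of a deviation larger than $c_T$ by $8(M+1)^2e^{-Mc_T^2/32}$, cf. Devroye, Györfi and Lugosi (1996), Theorem 12.5. Since $Mc_T^2\sim(\log T)^2$, the sum of these bounds over the subsamples tends to zero. ∎

Thus we have to understand what closeness of $F_\theta$ and $F_{\theta_0}$ says about
$$g=m-m_0\qquad\text{and}\qquad v=\tau_0^2-\tau^2 .$$
For real $v$ of either sign, define $M_j(v)$ by $e^{vt^2/2}=\sum_jM_j(v)t^j/j!$. For $v\ge0$ these are the moments of $\mathcal N(0,v)$. Further, let
$$E^{(\lambda)}f(\xi)=E_\theta\{e^{-\lambda\xi_0^2}f(\xi_0)\}\big/E_\theta e^{-\lambda\xi_0^2}.$$
The next lemma says that $g(\xi)$ has nearly normal moments under each of these weightings. It requires no smoothness of $m$.

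**Lemma 3.2:** *Assume (A2). Let $\theta\in\Theta$, $\theta_0\in\Theta_0$ and $\|F_\theta-F_{\theta_0}\|_\infty\le e^{-\Lambda}$ with $\Lambda\ge C$. Then $|a-a_0|\le\Lambda^Ce^{-\Lambda}$, and for $0\le j\le\Lambda$ and $1\le\lambda\le\Lambda$*
$$|E^{(\lambda)}g(\xi)^j-M_j(v)|\le e^{-\beta\Lambda+C\lambda}\Lambda^{C(j+1)}.$$

Let $h_j$ be the Hermite polynomials with positive leading coefficients which are orthonormal for $\mathcal N(0,1)$. Let $y_n$ be the largest zero of $h_n$. Besides
$$yh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1},\qquad h_j'=\sqrt j\,h_{j-1}, \tag{3.2}$$
we use two classical facts:
$$|h_j(y)|\le e^{y^2/4},\qquad y_n/\sqrt2=(2n+1)^{1/2}-\gamma(2n+1)^{-1/6}+O(n^{-5/6}). \tag{3.3}$$
For the first see Indritz (1961). For the second see Olver et al. (2010), Section 18.16(v).

**Lemma 3.3:** *Let $n\ge2$.*

*(i) We have $y_n+1/(2n)\le y_{n+1}\le2\sqrt n$. There is a polynomial $Q$ of degree at most $n$ with $EQ(N)^2=1$, $E\,NQ(N)^2=y_{n+1}$ and $E\,N^2Q(N)^2\le4(n+1)$.*

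*(ii) For $|y|\ge y_n$ we have $h_{n-1}(y)^2\ge e^{y_n^2/2}/(n(n+1))$.*

*(iii) Put $k=\sqrt{\Lambda/s}$ and $n=n(\Lambda)=\lfloor(k+\gamma k^{1/3})/2\rfloor$. As $\Lambda\to\infty$, each of the numbers $sy_n^2/2$, $sy_{n+1}^2/2$, $\Lambda/(2n)$ and $\Lambda/(2n+2)$ equals $D_s(\Lambda)+O(1)$.*

**Lemma 3.4:** *Let $[g]_s\le C$, $|g(x_0)|\ge H>0$ and $0<\vartheta\le1$. Then the set $\{x:|x-x_0|\le1,\ |g(x)|\ge(1-\vartheta)H\}$ has Lebesgue measure at least $c\,\vartheta\min\{1,(\vartheta H)^{1/s}\}$.*

These three lemmas lead to a stability inequality, from which the power of $\psi_T$ follows.

**Theorem 3.5:** *Assume (A2). Let $\theta\in\Theta(s,L)$, $\theta_0\in\Theta_0$ and $\|F_\theta-F_{\theta_0}\|_\infty\le e^{-\Lambda}$ with $\Lambda\ge C$. Then*
$$\sup_{|x|\le A}|m(x)-m_0(x)|+|\tau^2-\tau_0^2|^{1/2}\le\Lambda^C\exp\{-D_s(\beta\Lambda)\}.$$

For the lower bound we need a periodic function with many normal moments and derivatives which are as small as possible. We also need to know that a fast periodic perturbation of $m_0$ is indistinguishable from independent noise.

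**Lemma 3.6:** *For $n\ge3$ there is a $C^\infty$ function $G_n$ with $G_n(x+\frac12)=-G_n(x)$ and $|G_n|\le2\sqrt n$ such that*
$$EG_n(V)^j=EN^j\quad(j\le2n-1),\qquad \sup|G_n^{(j)}|\le C_j\sqrt n\,\big(n^2e^{y_{n+1}^2/2}\big)^j\quad(j\ge1).$$
*The constants $C_j$ depend only on $j$.*

**Lemma 3.7:** *Assume (A2). Let $\theta_0\in\Theta_0$, $1/B\le\tau\le B$ and $\omega\ge1$, and let $G$ be bounded and measurable with period 1. Starting from $\xi_{-T}\sim\mathcal N(0,\tau^2/2)$, let*
$$R_t=\mu_0+e^{\xi_{t-1}}W_t,\qquad \xi_t=m_0(\xi_{t-1})+U_t+a_0W_t+\tau Z_t.$$
*Consider the two choices $U_t=G(\omega\xi_{t-1})$ and $U_t=G(V_t)$, where the $V_t$ are i.i.d. uniform and independent of everything else. The corresponding laws of $(R_1,\dots,R_T)$ have total variation distance at most $CTe^{-c\omega}$.*

We can now state the main result.

**Theorem 3.8:** *Assume (A1) and (A2). There is a constant $C$ such that, as $T\to\infty$:*

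*(i) $\ \mathcal R_T\big(\psi_T,\ (\log T)^{C}\exp\{-D_s(\frac\beta2\log T)\}\big)\to0$.*

*(ii) If (A3) holds as well, then $\ \inf_\psi\mathcal R_T\big(\psi,\ (\log T)^{-C}\exp\{-D_s(\frac12\log T)\}\big)\to1$.*

*In particular, assume (A1)–(A3) with $b\ge\pi/4$. Then, for every $s>0$ and every $1\le q\le\infty$, the minimax separation rate is $\delta_T$ up to powers of $\log T$, and $\psi_T$ attains it up to such powers.*

The slow decay of $\delta_T$ is caused by a single unknown number, as the next theorem shows.

**Theorem 3.9:** *Assume (A1) and (A2) with $b\ge\pi/4$, and let $q=2$. Restrict both hypotheses to parameters with one given value of $\sigma_\eta$. Then $\mathcal R_T(\psi_T,T^{-1/4}(\log T)^C)\to0$, even without the Hölder condition on the alternatives. If the restricted null satisfies (A3), then $\inf_\psi\mathcal R_T(\psi,T^{-1/4}/\log T)\to1$.*

**Remark.** For comparison, estimation of $m$ remains logarithmic, as it is in Fan and Truong (1993). Under (A3), apply Lemma 3.7 with $\tau=\tau_0$, $\omega=C\log T$ and $G(x)=\pm c'\omega^{-s}\sin2\pi x$, where $c'$ is small. Both signs give the same law of $G(V_t)$. Hence, using Lemma 2.1 for the starting values, two members of $\Theta(s,L)$ at distance of order $(\log T)^{-s}$ cannot be distinguished.

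We close with the limits of these results. In the contemporaneous model, $e^{\xi_t}$ replaces $e^{\xi_{t-1}}$ in (1.1). For $\rho=0$ its returns have the same law as in the lagged model, so the theorems apply. For $\rho\ne0$ we make no claim. If $b<\pi/4$, Theorem 3.8 shows that the boundary is of the form $\exp\{-\Theta(\sqrt{\log T})\}$, but it does not determine the constant. Threshold models are not covered by (A2). Finally, all statements are asymptotic, and we have not optimized the powers of $\log T$.

## Proofs.

**Proof of Lemma 3.2:**

*Step 1: the mean.* The variable $R_1-\mu$ has the symmetric density $r\mapsto E\{e^{-\xi_0}\varphi_1(re^{-\xi_0})\}$. By Lemma 2.1, this density is at most $C$, and it is at least $c$ on $[-2B,2B]$. Since $|P_\theta(R_1\le\mu_0)-\frac12|\le e^{-\Lambda}$, we get $|\mu-\mu_0|\le Ce^{-\Lambda}$. Centre the returns in each model at their own mean. Then the two models assign probabilities to any rectangle which differ by at most $Ce^{-\Lambda}$.

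*Step 2: observable moments.* Put $X_t=\log|R_t-\mu|=\xi_{t-1}+\varepsilon_t$ with $\varepsilon_t=\log|W_t|$. Then $Ee^{|X_t|/2}\le C$. Let $\bar X_t$ be $X_t$ clipped to $[-M,M]$, where $M=4\Lambda$. For $f\in C^1$,
$$f(\bar X_t)=f(M)-\int_{-M}^Mf'(x)1\{X_t\le x\}\,dx. \tag{P.1}$$
By Step 1, the two expectations of $e^{iu\bar X_1}\bar X_2^j$ therefore differ by at most $Ce^{-\Lambda}(1+M|u|)M^j$. We have $P(|X_t|>M)\le Ce^{-2\Lambda}$. By the Cauchy-Schwarz inequality, clipping changes each expectation by at most $Ce^{-\Lambda}(EX_2^{2j})^{1/2}$. Hence, for $|u|\le2\Lambda$ and $j\le\Lambda$,
$$\big|E_\theta e^{iuX_1}X_2^j-E_{\theta_0}e^{iuX_1}X_2^j\big|\le e^{-\Lambda}\Lambda^{C(j+1)}. \tag{P.2}$$
The same argument applies to $E(1\{R_1>\mu\}-\frac12)X_2=a/\sqrt{2\pi}$. It gives $|a-a_0|\le\Lambda^Ce^{-\Lambda}$.

*Step 3: removing the noise and the leverage.* We have
$$X_1=\xi_0+\varepsilon_1,\qquad X_2=\{m(\xi_0)+\tau Z_1\}+\{aW_1+\varepsilon_2\},$$
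and $(\xi_0,Z_1)$ is independent of $(W_1,\varepsilon_2)$. Define
$$\Phi_j(u)=E_\theta\,e^{iu\xi_0}\{m(\xi_0)+\tau Z_1\}^j,$$
and define $\Phi_j^0$ in the same way under $\theta_0$.

The function $\phi_\varepsilon(u)=E|W_1|^{iu}=2^{iu/2}\pi^{-1/2}\Gamma(\frac{1+iu}2)$ satisfies $|\phi_\varepsilon(u)|^2=1/\cosh(\pi u/2)\ge e^{-\pi|u|/2}$. By symmetry of $W_1$ and the identity $E|W_1|^{z+2}=(z+1)E|W_1|^z$,
$$E_\theta e^{iuX_1}X_2^j=\phi_\varepsilon(u)\sum_{l=0}^j\binom jlP_l(u,a)\,\Phi_{j-l}(u),$$
where
$$P_l(u,a)=\sum_{0\le2r\le l}\binom l{2r}a^{2r}\,E\varepsilon_2^{\,l-2r}\prod_{\nu=1}^r(2\nu-1+iu).$$
Here $P_0=1$. For $1\le l\le\Lambda$, $|u|\le2\Lambda$ and $|a|\le B$, both $|P_l|$ and $|\partial_aP_l|$ are at most $\Lambda^{Cl}$. Also $|\Phi_j|,|\Phi_j^0|\le\Lambda^{Cj}$ for all $u$.

Put $e_j=|\Phi_j(u)-\Phi_j^0(u)|$. From (P.2) and the bound on $|a-a_0|$ we obtain, for some $x=\Lambda^C$,
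$$e_j\le e^{-\Lambda+\pi|u|/4}x^{j+1}+\sum_{l=1}^jx^le_{j-l}.$$
Induction gives $e_j\le2^je^{-\Lambda+\pi|u|/4}x^{j+1}$. For $|u|\ge4\Lambda/\pi$ we use the trivial bound instead. Thus, for all real $u$,
$$|\Phi_j(u)-\Phi_j^0(u)|\le\min\{1,e^{-\Lambda+\pi|u|/4}\}\,\Lambda^{C(j+1)}. \tag{P.3}$$

*Step 4: subtracting $m_0$.* Let $f(x)=e^{-\lambda x^2}m_0(x)^l$ with $l\le\Lambda$. On the strip we have $|m_0(z)|\le B(1+|z|)$. Shifting the contour shows that the Fourier transform of $f$ satisfies
$$|\hat f(u)|\le e^{-b|u|+C\lambda}\Lambda^{C(l+1)}.$$
Moreover,
$$\int\min\{1,e^{-\Lambda+\pi|u|/4}\}\,e^{-b|u|}\,du\le C\Lambda e^{-\beta\Lambda}.$$
By Fourier inversion and (P.3), the expectations
$$E_\theta f(\xi_0)\{m(\xi_0)+\tau Z_1\}^j\qquad\text{and}\qquad E_{\theta_0}f(\xi_0)\{m_0(\xi_0)+\tau_0Z_1\}^j$$
differ by at most $e^{-\beta\Lambda+C\lambda}\Lambda^{C(j+l+1)}$. Expanding $(\{m+\tau Z_1\}-m_0)^j$ binomially, we get
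$$\big|E_\theta\,e^{-\lambda\xi_0^2}\{g(\xi_0)+\tau Z_1\}^j-M_j(\tau_0^2)\,E_{\theta_0}e^{-\lambda\xi_0^2}\big|\le e^{-\beta\Lambda+C\lambda}\Lambda^{C(j+1)}.$$
The case $j=0$ allows us to replace $E_{\theta_0}e^{-\lambda\xi_0^2}$ by $E_\theta e^{-\lambda\xi_0^2}$. We then divide by this quantity, which is at least $c\lambda^{-1/2}$.

It remains to remove $\tau Z_1$. The generating function of the $M_j$ gives
$$y^j=\sum_l\binom jlM_l(-\tau^2)\,E(y+\tau Z_1)^{j-l},\qquad M_j(v)=\sum_l\binom jlM_l(-\tau^2)\,M_{j-l}(\tau_0^2).$$
The coefficients $\binom jl M_l(-\tau^2)$ are at most $\Lambda^{Cj}$ in absolute value, and the assertion follows. ∎

**Proof of Lemma 3.3:**

(i) By (3.2), $y_n$ is the largest eigenvalue of the symmetric tridiagonal $n\times n$ matrix $J_n$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. The row sums give $\|J_{n+1}\|=y_{n+1}\le2\sqrt n$.

Delete the first row and column of $J_{n+1}$. The remaining matrix dominates $\sqrt{n/(n-1)}\,J_n$ entrywise. By the Perron-Frobenius theorem, $y_{n+1}\ge(1+\frac1{2n})y_n$. Since $y_n\ge y_2=1$, the gap is at least $1/(2n)$.

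Take $Q=\sum_{j=0}^nq_jh_j$, where $(q_j)$ is a unit eigenvector of $J_{n+1}$ for the eigenvalue $y_{n+1}$. Then $E\,NQ(N)^2=y_{n+1}$ and $E\,N^2Q(N)^2\le\|J_{n+2}\|^2\le4(n+1)$.

(ii) We use Sonin's argument, cf. Szegő (1975), Chapter 7. The function $u=h_ne^{-y^2/4}$ solves $u''+\Omega u=0$ with $\Omega(y)=n+\frac12-y^2/4$. By (i), $\Omega\ge1$ on $[0,y_n]$. The function $S=u^2+u'^2/\Omega$ has derivative $-u'^2\Omega'/\Omega^2\ge0$ on this interval.

From $h_{2j}(0)^2=\binom{2j}j4^{-j}\ge1/(2j+1)$ and (3.2) we get $S(0)\ge1/(n+1)$ for both parities of $n$. Hence
$$\frac1{n+1}\le S(y_n)\le u'(y_n)^2=n\,h_{n-1}(y_n)^2e^{-y_n^2/2}.$$
Finally, $h_{n-1}^2$ is even and increases to the right of $y_{n-1}<y_n$.

(iii) By (3.3), $y_n^2/2=2n-2\gamma(2n)^{1/3}+O(1)$. With $2n=k+\gamma k^{1/3}+O(1)$ this equals $k-\gamma k^{1/3}+O(1)$. Also $\Lambda/(2n)=sk^2/(2n)=s(k-\gamma k^{1/3})+O(1)$. The same holds with $n+1$ in place of $n$, and $s(k-\gamma k^{1/3})=D_s(\Lambda)$. ∎

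**Proof of Lemma 3.4:**

Put $r=\min\{1,(\vartheta H/2C)^{1/s}\}$ and $I=[x_0-r,x_0+r]$. Let $P$ be the Taylor polynomial of $g$ of degree $\ell$ at $x_0$. Then $|g-P|\le\vartheta H/2$ on $I$, and $M=\max_I|P|\ge H$.

Markov's inequality for polynomials gives $|P'|\le\ell^2M/r$ on $I$. Hence $|P|\ge(1-\vartheta/2)M$ on a subinterval of length $\vartheta r/(2\ell^2+2)$ adjacent to a maximizer. On this subinterval $|g|\ge(1-\vartheta)H$. ∎

**Proof of Theorem 3.5:**

Put $n=n(\beta\Lambda)$ and $D=D_s(\beta\Lambda)$. Then $n$ is of order $\sqrt\Lambda$, and we may assume that it is large. By (A2) and Cauchy's estimate, $[g]_s\le C$. Lemmas 3.2 and 3.3(iii) give a number $\delta_0=\Lambda^Ce^{-D}\le1/4$ such that
$$|E^{(\lambda)}g(\xi)^j-M_j(v)|\le\delta_0^{2n+2}\qquad\text{for } j\le2n+2,\ \lambda\in\{1,n+1\}. \tag{P.4}$$

We first show that $|v|^{1/2}\le\Lambda^Ce^{-D}$. If $v\le0$, this follows from (P.4) with $j=2$. So let $v>0$ and $\delta=\sqrt v\le B$. We may assume $\delta>4\delta_0$. Put $Y=g(\xi)/\delta$. By (P.4), the moments of $Y$ up to order $2n+2$ differ from those of $N$ by at most $4^{-2n-2}$, for both values of $\lambda$.

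Let $Q$ be as in Lemma 3.3(i), and put $t=y_n+1/(4n)$. By (3.2), the absolute values of the coefficients of $h_j$ sum to at most $2^j$. Therefore the corresponding sum is at most $(2+t)4^{n+1}$ for each of the polynomials
$$(y-t)Q(y)^2,\qquad (1+y^2)Q(y)^2,\qquad h_{n-1}(y)^2.$$
For large $n$, their expectations at $Y$ and at $N$ thus differ by at most $1/(8n)$. Lemma 3.3(i) now gives
$$E^{(n+1)}(Y-t)Q(Y)^2\ge\frac1{8n},\qquad E^{(1)}(1+Y^2)Q(Y)^2\le Cn,\qquad E^{(1)}h_{n-1}(Y)^2\le2. \tag{P.5}$$

*There is an excursion in $[-1,1]$.* Suppose that $g\le t\delta$ on $[-1,1]$. Then only $\{|\xi|>1\}$ can contribute positively to the first expectation in (P.5). On this set $e^{-(n+1)\xi^2}\le e^{-n}e^{-\xi^2}$. Since $E_\theta e^{-(n+1)\xi_0^2}\ge cn^{-1/2}$, we would have
$$\frac1{8n}\le C\sqrt n\,e^{-n}\,E^{(1)}(1+Y^2)Q(Y)^2\le Cn^{3/2}e^{-n}.$$
This is false for large $n$. Hence $g(x_0)>t\delta$ for some $|x_0|\le1$.

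*The excursion cannot be short.* Apply Lemma 3.4 with $H=t\delta$ and $\vartheta=1/(4nt)$. It shows that $|g|\ge y_n\delta$ on a subset of $[-2,2]$ of measure at least $n^{-C}\delta^{1/s}$. Under $E^{(1)}$, the density of $\xi$ is at least $c$ on $[-A-2,A+2]$. The last bound in (P.5) and Lemma 3.3(ii) yield
$$2\ge n^{-C}\delta^{1/s}e^{y_n^2/2}.$$
By Lemma 3.3(iii), $\delta\le\Lambda^Ce^{-D}$, as claimed.

*The supremum norm.* Put $\delta_1=\max\{\delta_0,|v|^{1/2}\}$. By (P.4),
$$E^{(1)}g(\xi)^{2n}\le\{(2n)^n+1\}\,\delta_1^{2n}.$$
Let $H=\max_{|x|\le A}|g(x)|$. We have $H\le C$ by (A1), and we may assume $H\ge e^{-D}$. Then $H^{1/s}\ge e^{-Cn}$. Lemma 3.4 with $\vartheta=1/2$ gives
$$E^{(1)}g(\xi)^{2n}\ge c\,(H/2)^{2n}H^{1/s}\ge(cH)^{2n}.$$
Therefore $H\le C\sqrt n\,\delta_1\le\Lambda^Ce^{-D}$. ∎

**Proof of Lemma 3.6:**

The zeros of $h_n$ and $h_{n+1}$ interlace. Together they form a symmetric set $x_0<\dots<x_{2n}$ in $[-y_{n+1},y_{n+1}]$.

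Let $x_i$ be a zero of $h_r$, where $r\in\{n,n+1\}$, and let $\tilde h$ be the other one of the two polynomials. Put $K(x,y)=\sum_{j<r}h_j(x)h_j(y)$. By the Christoffel-Darboux formula and (3.2), the weight of $x_i$ in the $r$-point Gauss rule is
$$w_i=\frac1{K(x_i,x_i)}=\frac1{r\,h_{r-1}(x_i)^2}=\frac1{(n+1)\,\tilde h(x_i)^2}.$$
The Lagrange polynomial of $x_i$ with respect to all $2n+1$ nodes is
$$L_i(x)=w_iK(x,x_i)\,\tilde h(x)/\tilde h(x_i).$$
The Cauchy-Schwarz inequality and (3.3) give $|K(x,x_i)|\le(r/w_i)^{1/2}e^{x^2/4}$. Hence
$$|L_i(x)|\le(n+1)\,w_i\,e^{x^2/2}. \tag{P.6}$$

Fix a nondecreasing $C^\infty$ function $S$ on $[0,1]$ with $S(0)=0$ and $S(1-u)=1-S(u)$, all of whose derivatives vanish at $0$ and $1$. Put
$$\Delta=\frac{e^{-y_{n+1}^2/2}}{4n(n+1)},\qquad \nu=\Delta\sum_{i=1}^{2n}\mathcal L\big(x_{i-1}+(x_i-x_{i-1})S(V)\big),\qquad \alpha_i=\frac{w_i}2-\int L_i\,d\nu .$$
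The measure $\nu$ has mass $2n\Delta$ and is carried by $[-y_{n+1},y_{n+1}]$. So (P.6) shows that $\alpha_i\ge0$.

Let $P$ be a polynomial of degree at most $2n-1$. Both Gauss rules are exact for $P$, and $P=\sum_iP(x_i)L_i$. Therefore
$$\sum_i\alpha_iP(x_i)+\int P\,d\nu=EP(N). \tag{P.7}$$
In particular, $\sum_i\alpha_i+2n\Delta=1$. By symmetry, $\alpha_i=\alpha_{2n-i}$.

Define a nondecreasing function $\tilde G$ on $[0,1]$ as follows. It equals $x_i$ on an interval of length $\alpha_i$, for $i=0,\dots,2n$. It passes from $x_{i-1}$ to $x_i$ along a rescaled copy of $S$ on an interval of length $\Delta$. Then $\tilde G(1-u)=-\tilde G(u)$, and by (P.7) the variable $\tilde G(V)$ has the required moments.

Put $G_n(x)=\tilde G(2|x|)$ for $|x|\le\frac12$, and extend it with period 1. This function is smooth, it satisfies $G_n(x+\frac12)=-G_n(x)$, and $G_n(V)$ has the same law as $\tilde G(V)$. Finally, $|G_n^{(j)}|\le C_j\sqrt n\,\Delta^{-j}$. ∎

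**Proof of Lemma 3.7:**

Put $\bar\tau=\tau/\sqrt2$. Write $\tau Z_t=\bar\tau Z_t'+\bar\tau Z_t''$ with independent standard normal $Z_t',Z_t''$. Let $\zeta_t=\xi_t-\bar\tau Z_t''$, with $\zeta_{-T}=0$. In both models $(R_t-\mu_0,\zeta_t)$ is a Markov chain whose transition depends only on $\zeta_{t-1}$. Given $\zeta_{t-1}=z$, the two transition densities at $(r,y)$ are
$$\int\Psi(x,G(\omega x))\,dx\qquad\text{and}\qquad\int_0^1\!\!\int\Psi(x,G(u))\,dx\,du,$$
where
$$\Psi(x,e)=\varphi_{\bar\tau}(x-z)\;\exp(-x)\,\varphi_1(r\exp(-x))\;\varphi_{\bar\tau}\big(y-m_0(x)-e-a_0r\exp(-x)\big).$$

For fixed real $e$, the function $\Psi(\cdot,e)$ is holomorphic in the strip. Let $|\vartheta|\le b$ and $w=r\exp(-x)$. At the point $x+i\vartheta$, the argument of the last factor has imaginary part at most $B|\vartheta|(1+|w|)$ in absolute value. Denote its real part by $y-\bar y$, where $\bar y$ does not depend on $y$. Then
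$$|\Psi(x+i\vartheta,e)|\le C\,\varphi_{\bar\tau}(x-z)\exp(-x)\,\exp\big\{-w^2(\tfrac12\cos2\vartheta-2B^4\vartheta^2)\big\}\,\varphi_{\bar\tau}(y-\bar y).$$
Choose $\vartheta_0\in(0,b]$ so small that $\frac12\cos2\vartheta-2B^4\vartheta^2\ge\frac14$ for $|\vartheta|\le\vartheta_0$. Integrating over $y$, then $r$, then $x$ gives
$$\iiint|\Psi(x\pm i\vartheta_0,e)|\,dy\,dr\,dx\le C\qquad\text{uniformly in } z \text{ and } e. \tag{P.8}$$

By periodicity of $G$,
$$\int\Psi(x,G(\omega x))\,dx=\int_0^1\frac1\omega\sum_{l\in\mathbb Z}\Psi\Big(\frac{l+u}\omega,G(u)\Big)\,du .$$
The Gaussian decay in the strip $|\vartheta|\le\vartheta_0$ justifies Poisson summation and a shift of the contour. For each $u$ they give
$$\Big|\frac1\omega\sum_l\Psi\Big(\frac{l+u}\omega,e\Big)-\int\Psi(x,e)\,dx\Big|\le\sum_{j\ge1}\exp(-2\pi j\omega\vartheta_0)\sum_\pm\int|\Psi(x\pm i\vartheta_0,e)|\,dx .$$
Take $e=G(u)$, integrate over $u$, $r$ and $y$, and use (P.8). This shows that the two transition laws have total variation distance at most $C\exp(-c\omega)$, uniformly in $z$. The assertion follows by summing over the $2T$ transitions. ∎

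**Proof of Theorem 3.8:**

(i) By Lemma 3.1, the error of the first kind tends to zero uniformly over $\Theta_0$.

Let $\theta\in\Theta(s,L)$. Suppose that $\psi_T=0$ and $\|\hat F_T-F_\theta\|_\infty\le c_T$. Then $\|F_\theta-F_{\theta_0}\|_\infty\le3c_T$ for some $\theta_0\in\Theta_0$. Apply Theorem 3.5 with
$$\Lambda=-\log(3c_T)=\tfrac12\log T-O(\log\log T).$$
Since $D_s'(\Lambda)=O(\Lambda^{-1/2})$, we have $D_s(\beta\Lambda)=D_s(\frac\beta2\log T)+o(1)$. Hence $d_q(\theta)<(\log T)^C\exp\{-D_s(\frac\beta2\log T)\}$. For alternatives at this distance or more, the event $\psi_T=0$ therefore implies $\|\hat F_T-F_\theta\|_\infty>c_T$. By Lemma 3.1, its probability tends to zero uniformly.

(ii) Take $\theta_0$ from (A3). Put $\Lambda=\frac12\log T$, $n=n(\Lambda)$, $D=D_s(\Lambda)$ and
$$\omega=(\log T)^2,\qquad\delta=(\log T)^{-3s-1}e^{-D},\qquad g(x)=\delta\,G_n(\omega x).$$
Our alternative is
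$$\theta_T=(m_0+g,\ \mu_0,\ a_0,\ \tau),\qquad\tau^2=\tau_0^2-\delta^2.$$

*It belongs to the class.* Interpolate between the bounds of Lemma 3.6 for the derivatives of order $\ell$ and $\ell+1$. Together with Lemma 3.3(iii), this gives
$$[g]_s\le C\delta\sqrt n\,\big(\omega n^2e^{y_{n+1}^2/2}\big)^s\le C(\log T)^{-3/4}.$$
Also $\sup|g|\le2\sqrt n\,\delta\to0$. By (A3), $\theta_T\in\Theta(s,L)$ for large $T$.

*It is separated from all of $\Theta_0$.* Let $m_1$ be any null function, and put $f=m_1-m_0$. Let $\nabla$ be the forward difference with step $1/(2\omega)$, and put $J=\lceil\log T\rceil$. We have $\nabla^Jg=(-2)^Jg$. By (A2) and Cauchy's estimate,
$$|\nabla^Jf|\le C\{J/(2b\omega)\}^J\le1/T$$
for large $T$. Since $J/(2\omega)\le A$ eventually,
$$\int_{-A}^0|g|=2^{-J}\int_{-A}^0|\nabla^Jg|\le\|g-f\|_{L^1[-A,A]}+A/T. \tag{P.9}$$
From $EG_n(V)^2=1$, $EG_n(V)^4=3$ and Hölder's inequality we get $E|G_n(V)|\ge3^{-1/2}$. So the left side of (P.9) is at least $c\delta$. It follows that $d_q(\theta_T)\ge c\delta$ for every $q$.

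*It cannot be distinguished from $\theta_0$.* In both models, replace the stationary start by $\xi_{-T}\sim\mathcal N(0,\tau^2/2)$. By Lemma 2.1, this changes the laws of the data by at most $C\varrho^T$. By Lemma 3.7, we may then replace $g(\xi_{t-1})$ by $\delta G_n(V_t)$, at the cost of $CTe^{-c\omega}\to0$.

The two resulting models are driven by the same recursion. They differ only in the law of $2T$ i.i.d. shocks, which are independent of $(W_t)$. These shocks are $\delta G_n(V_t)+\tau Z_t$ in one model and $\tau_0Z_t$ in the other.

Put $r=\delta/\tau_0$. Mehler's identity states that $Eh_j(ry+\sqrt{1-r^2}\,N)=r^jh_j(y)$. By Parseval's identity, the $\chi^2$-divergence of the first shock law from the second is
$$\chi^2=\sum_{j\ge1}r^{2j}\{Eh_j(G_n(V))\}^2.$$
The terms with $j\le2n-1$ vanish by Lemma 3.6. For the other terms, (3.3) gives $|h_j(G_n)|\le e^n$. Thus $\chi^2\le2e^{2n}(B\delta)^{4n}$. By Lemma 3.3(iii), $4nD=\log T+O(n)$, and so
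$$T\chi^2\le\exp\{O(n)-4n(3s+1)\log\log T\}\to0.$$
Pinsker's inequality shows that the laws of $(R_1,\dots,R_T)$ under $\theta_T$ and $\theta_0$ have total variation distance $o(1)$. This proves (ii) with $C=3s+2$. ∎

**Proof of Theorem 3.9:**

If $\theta$ and $\theta_0$ have the same $\sigma_\eta$, then $v=a^2-a_0^2$. Lemma 3.2 gives $|v|\le\Lambda^Ce^{-\Lambda}$. Applying it with $\beta=1$, $j=2$ and $\lambda=1$, we obtain
$$\|m-m_0\|_{L^2[-A,A]}^2\le CE^{(1)}g(\xi)^2\le\Lambda^Ce^{-\Lambda}.$$
No smoothness of $m$ has been used. The upper bound follows as in the proof of Theorem 3.8(i).

For the lower bound, repeat the proof of Theorem 3.8(ii) with
$$g(x)=\delta\sin(2\pi\omega x),\qquad\tau=\tau_0,\qquad\delta=T^{-1/4}(\log T)^{-1/2}.$$
This alternative has the same $\sigma_\eta$ as $\theta_0$, and it lies in $\Theta(s,L)$ for large $T$. By (P.9), its distance from the null is at least $c\delta$. With $r=\delta/\tau_0$, the identity $Eh_j(y+N)=y^j/\sqrt{j!}$ gives
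$$\chi^2=\sum_{j\ge1}\frac{r^{2j}}{j!}\{E\sin^j(2\pi V)\}^2\le C\delta^4,$$
because the term $j=1$ vanishes. Hence $T\chi^2\to0$, and the assertion follows. ∎
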